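# The Price of Greed in One-Sparse Information Guided Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to within two percent, how much information is lost by always measuring the most uncertain entry of a Gaussian signal. First let the power of each measurement be a small multiple of the inverse of that entry's variance. Then 11.2% of additional power suffices to collect as much information as the best one-sparse scheme, for every covariance matrix and every budget, and 10.5% does not. If instead the power is constant, the worst-case fraction of the optimal information collected in $K$ measurements lies between 0.680 and 0.691. Hence the classical guarantee $1-1/e\approx0.632$ for greedy Gaussian sensor selection is not tight, and splitting a measurement into weaker ones strictly improves the worst case. The proofs track the spectrum of the competing design. Two explicit examples give the nearly matching limits.

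## I. Introduction

In nondestructive testing, network monitoring and sensor placement, a signal can often be inspected only one entry at a time. For a Gaussian signal, Info-Greedy Sensing [2] then reduces to a simple rule: measure the entry with the largest posterior variance. Song, Xie and Pokutta [1] studied this rule and suggested a power inversely proportional to that variance. For eigenvector measurements, they also expressed the cost of a wrong covariance matrix as additional power, and observed in simulation that several weak measurements can outperform one strong measurement.

Earlier analyses of the one-sparse rule are of three kinds.

1. Mutual information is submodular here, so $K$ greedy measurements collect a fraction $1-1/e$ of the optimum [3]–[5]. With $\rho$ times the budget the fraction is $1-e^{-\rho}$, and reaching the full optimum costs an instance-dependent logarithm [6].
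2. Better fractions hold under small curvature [8], [9], and the rule is optimal for special measurement sets [10].
3. As the budget tends to infinity, the rule approaches a D-optimal design [11].

Greedy selection remains the usual benchmark [7]. To our knowledge, no guarantee above $1-1/e$ was known that holds for all covariance matrices and noise levels.

In this paper we ask what greed itself costs in the currency of [1]. How much additional power lets the one-sparse rule match the best scheme, and does splitting help even when the covariance matrix is correct? We prove (1) an explicit trade-off between power and information, which reaches the full optimum at a finite power ratio; (2) that for weak measurements the worst-case ratio is between $1+27/256$ and $1+e^{-3/2}/2$; and (3) that for constant power the worst-case fraction is between 0.680 and 0.691, with or without repeated measurements.

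Several ingredients have precedents. Time-varying potentials that combine a submodular and a linear term appear in [13]. Comparing a determinant with a trace over a window of greedy steps is the method of [14] for noiseless problems. Weighting valid inequalities to match an extremal instance is in the spirit of performance estimation [15]. Our second example adapts the diagonal and Hadamard construction of [16].

Logarithms are natural, $(x)^+=\max\{x,0\}$, and $e_j$ is the $j$th coordinate vector. For a symmetric matrix $M$, $\operatorname{tr}\varphi(M)$ is the sum of $\varphi$ over its eigenvalues.

## II. Info-Greedy Sensing

### A. One-sparse measurement

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, with $\Sigma\ne0$ of any rank. We observe
$$y_k=\sqrt{\beta_k}\,x_{j_k}+w_k,\qquad k=1,\dots,K,$$
with powers $\beta_k>0$ and independent noise $w_k\sim\mathcal N(0,\sigma^2)$.

> **Algorithm 1** ([1, Algorithm 3]). Set $\Sigma_0=\Sigma$. For $k=1,2,\dots$:
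> 1. Choose $j_k$ attaining $v_k=\max_j(\Sigma_{k-1})_{jj}$, breaking ties arbitrarily.
> 2. Measure entry $j_k$ with power $\beta_k$.
> 3. Set $\Sigma_k=\Sigma_{k-1}-\beta_k\Sigma_{k-1}e_{j_k}e_{j_k}^\intercal\Sigma_{k-1}/(\beta_kv_k+\sigma^2)$.

Write $\ell_k=\beta_kv_k/\sigma^2$ for the signal-to-noise ratio of step $k$, and $u_k=\ln(1+\ell_k)$. The total power is $P=\sum_k\beta_k$, and the information collected is
$$\mathbb I_K=\mathbb I[x;y_1,\dots,y_K]=\tfrac12\sum_{k=1}^Ku_k .$$

### B. Power allocation

Under *constant power*, $\beta_k=\beta$. Under *low power* with parameter $\gamma>0$,
$$\beta_k\le\sigma^2/(\gamma v_k).\tag{1}$$
Equality in (1) is the allocation suggested after Theorem 5 of [1]. Condition (1) also holds if constant-power measurements are split into enough parts, with the entry chosen afresh for each part. By concavity, (1) implies
$$u_k\ge\kappa\ell_k,\qquad\kappa=\gamma\ln(1+1/\gamma).\tag{2}$$

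### C. Optimal designs

A *design* is a matrix $A$ with one-sparse columns. Its power is $\|A\|_F^2$, and its information is $\frac12\ln\det(I+A^\intercal\Sigma A/\sigma^2)$. We use two benchmarks:

- $\mathbb I^*(P')$ is the largest information of a design of power at most $P'$, with any number of columns.
- $\mathbb I^*_K$ is the largest information of a design with $K$ columns and power at most $K\beta$.

Adaptive policies do no better. Given the past, $x$ is Gaussian, so by the chain rule the information of a policy is the expected information of the design it realizes.

For a given budget, $\mathbb I^*(P')$ is the value of a concave program, as in [12]. Algorithm 1 does not know the budget and cannot take back power it has spent.

## III. Performance bounds

Fix a competing design $A$ of power at most $P'$, and let $M_k=A^\intercal\Sigma_kA/\sigma^2$. The greedy choice gives
$$\operatorname{tr}M_{k-1}\le P'v_k/\sigma^2.\tag{3}$$
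Submodularity says only that step $k$ lowers $\ln\det(I+M)$ by at most $u_k$. The next lemma controls the whole spectrum.

**Lemma 1 (Effect of one measurement).** *Let $\varphi$ be continuously differentiable on $[0,\infty)$, with $b\varphi'(b)$ concave. Then*
$$\operatorname{tr}\varphi(M_{k-1})-\operatorname{tr}\varphi(M_k)\le\sup\{\varphi(b)-\varphi(r):0<r\le b\le(1+\ell_k)r\}.$$
*For $\varphi(b)=\ln(1+b)-\omega b$ with $0\le\omega\le1$, the right side is at most $(1-\sqrt\omega)^2u_k$.*

### A. Low-power measurements

For $0<c\le1$ define
$$g(c)=(1+\sqrt c)\ln(1+\sqrt c)+(1-\sqrt c)\ln(1-\sqrt c)=\sum_{i\ge1}\frac{c^i}{i(2i-1)}.$$

**Theorem 1 (Information versus power).** *If (1) holds and $\kappa P\ge g(c)P'$, then $\mathbb I_K\ge c\,\mathbb I^*(P')$. In particular, $\mathbb I_K\ge\mathbb I^*(P')$ once $P\ge P'\ln4/\kappa$.*

**Remark 1.** The submodular argument gives $-\ln(1-c)=\sum_ic^i/i$ in place of $g(c)$. This is always larger, and it is infinite at $c=1$. At equal power, Theorem 1 guarantees the fraction 0.7 for $\gamma=3$ and 0.8 for $\gamma=20$.

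Let $\rho(\gamma)$ be the infimum of the numbers $\rho$ with the following property: for all $n,\Sigma,\sigma$ and $P'$, every run satisfying (1) and $P\ge\rho P'$ has $\mathbb I_K\ge\mathbb I^*(P')$. This function is nonincreasing in $\gamma$.

**Theorem 2 (Additional power required).**
$$1.1054<1+\frac{27}{256}\le\lim_{\gamma\to\infty}\rho(\gamma)\le1+\frac{e^{-3/2}}2<1.1116.$$

Besides (3), the proof uses the fact that entries measured later were already available earlier. Consequently the posterior can change quickly only while the largest variance is falling quickly.

**Remark 2.** There is therefore an absolute constant $\gamma_0$ such that, for $\gamma\ge\gamma_0$, a single run satisfies $\mathbb I_K\ge\mathbb I^*(P/1.112)$ at every step. By concavity, $\mathbb I_K\ge0.899\,\mathbb I^*(P)$. For a fixed $\gamma$, taking $\Sigma=I$ with $n$ large shows that $\rho(\gamma)\ge1/\kappa$, so the factor $1/\kappa$ in Theorem 1 is needed.

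### B. Constant power

We also consider the variant *without repetition*. There $K\le n$, step 1 ranges over the unmeasured entries, and $\mathbb I^*_K$ refers to $K$ distinct entries measured with power $\beta$. This is the usual sensor selection problem. Equivalently, it is the maximization of $\ln\det L_{SS}$ over $|S|=K$ for a matrix $L\succeq I$.

**Theorem 3 (Constant power).** *With or without repetition, for all $\Sigma,\sigma,\beta$ and $K$,*
$$\mathbb I_K\ge\mathbb I^*_K/1.47\ge0.680\,\mathbb I^*_K.$$
*In both variants there is an instance with $\mathbb I_K<0.691\,\mathbb I^*_K$.*

**Remark 3.** Splitting thus raises the worst-case fraction from below 0.691 to at least 0.899, at the same total power and against a stronger benchmark.

**Remark 4.** The theorems cover any finite set of admissible measurement vectors: apply them to the vector of all admissible projections of $x$. They also tolerate mismatch. If $\widehat\Sigma/t\preceq\Sigma\preceq t\widehat\Sigma$, the information of each design changes by a factor of at most $t$. Running the algorithm on $\widehat\Sigma$ then reduces the guaranteed fractions by a factor of at most $t^2$.

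## IV. Numerical examples

The two examples below are evaluated in closed form. They prove the lower bound of Theorem 2 and the last claim of Theorem 3. In both, $\sigma=1$.

### A. One common factor, low power

Let $z\sim\mathcal N(0,1/q_0)$. For $a\in[9,16]$, an entry of *type $a$* is
$$\sqrt a\,z+\sqrt{c(a)}\,\xi,\qquad c(a)=(256-a^2)/108,$$
with its own independent $\xi\sim\mathcal N(0,1)$. When $z$ has posterior precision $q$, an unmeasured entry has variance $a/q+c(a)$. This is maximized by
$$a(q)=\min\{16,\max\{9,54/q\}\}.$$
An entry measured once has no more variance than an unmeasured entry of the same type, because the two are exchangeable given the other outcomes. So a valid run measures a new entry of type $a_k=a(q_{k-1})$ at each step. With $c_k=c(a_k)$,
$$q_k=q_{k-1}+\frac{a_k\beta_k}{1+c_k\beta_k},\qquad2\mathbb I_K=\ln\frac{q_K}{q_0}+\sum_k\ln(1+c_k\beta_k).\tag{4}$$

Use equality in (1), and stop when the total power first reaches $\rho$. Let $x$ consist of the entries used, together with $N$ further entries of type 9. Spreading unit power over the latter gives
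$$2\mathbb I^*(1)\ge\ln(1+9/q_0)+175/108-o(1)\qquad(N\to\infty).\tag{5}$$

Since $v_k\ge c(9)>1$, we have $\beta_k\le1/\gamma$. As $\gamma\to\infty$ and $q_0\to0$, recursion (4) converges to the solution of the Lipschitz equation $q'=a(q)$, $q(0)=0$. Accordingly, $2\mathbb I_K+\ln q_0$ tends to
$$\Phi(\rho)=\ln q(\rho)+\int_0^\rho c(a(q(t)))\,dt.$$

Put $\tau=27/256$. Then $q=16t$ up to $t=2\tau$, next $q^2=108(t-\tau)$ up to $t=\tau+1/3$, and afterwards $q$ grows from 6 with slope 9. Hence
$$\Phi(1+\tau)=\ln12+\int_\tau^{1/3}\Big(\frac{64}{27}-\frac1{4s}\Big)ds+\frac23\cdot\frac{175}{108}=\ln9+\frac{175}{108}.$$
Since $\Phi$ is strictly increasing, comparison with (5) shows that no $\rho<1+\tau$ suffices.

### B. Two orthogonal bases, constant power

Let $\beta=1$, and let $K\ge2^{15}$ be a power of two. Put $\Delta=\frac47-\frac18$ and
$$t_k=\tfrac18+k\Delta/K,\qquad\ell_k=t_k^{-2},\qquad r_k=2\Delta/t_k,\qquad b_k=(1+\ell_k)r_k.$$
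Take $z\sim\mathcal N(0,I_K)$ and an orthogonal matrix $H$ with entries $\pm K^{-1/2}$. Define
$$x_k=\sqrt{\ell_k}\,z_k,\qquad x_{K+k}=\sum_iH_{ki}\sqrt{b_i}\,z_i,\qquad k=1,\dots,K.$$

After $x_1,\dots,x_{k-1}$ have been measured, their variances are below 1. Each $x_{K+j}$ then has variance
$$\frac1K\sum_ir_i+\frac1K\sum_{i\ge k}r_i\ell_i\le2\ln\frac{32}7+\Big(\ell_k-\frac{49}{16}+\frac{458}K\Big)<\ell_k.$$
Here we compared the sums with integrals and used $2\ln(32/7)<3.04$. The algorithm is therefore forced to measure $x_1,\dots,x_K$ in order. Measuring the other $K$ entries would give information $\frac12\sum_k\ln(1+b_k)$, and
$$\ln(1+b_k)=\ln(1+\ell_k)+\ln r_k+\ln(1+1/b_k).$$

As $K\to\infty$, the averages of $\ln(1+\ell_k)$, $\ln r_k$ and $1/b_k$ tend respectively to
$$\begin{aligned}
\Delta^{-1}\big[t\ln(1+t^{-2})+2\arctan t\big]_{1/8}^{4/7}&<2.3942,\\
\ln(2\Delta)+\Delta^{-1}\big[t-t\ln t\big]_{1/8}^{4/7}&>1.0207,\\
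(2\Delta)^{-2}\big[t^2-\ln(1+t^2)\big]_{1/8}^{4/7}&>0.0549.
\end{aligned}$$
Since $1/b_k<0.16$, we have $\ln(1+1/b_k)\ge0.92/b_k$. For large $K$,
$$\mathbb I_K/\mathbb I_K^*<2.3942/(2.3942+1.0712)<0.691.$$

## V. Conclusions and discussions

For Gaussian signals, one-sparse Info-Greedy Sensing is better than submodularity predicts. With weak measurements its worst-case cost is about 11% of the power, in any dimension and at any budget. With constant power its worst-case loss is about 31–32% of the information.

We have not determined either constant exactly. The threshold $\gamma_0$ is absolute, but we have not computed it, so Theorem 1 is the bound to use for a specific $\gamma$. It would also be interesting to know whether some other budget-free schedule has a smaller worst-case power ratio.

## References

[1] R. Song, Y. Xie and S. Pokutta, "Sequential information guided sensing," arXiv:1509.00130, 2015.

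[2] G. Braun, S. Pokutta and Y. Xie, "Info-Greedy sequential adaptive compressed sensing," *IEEE J. Sel. Topics Signal Process.*, vol. 9, 2015.

[3] G. Nemhauser, L. Wolsey and M. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Math. Program.*, vol. 14, 1978.

[4] A. Krause and C. Guestrin, "Near-optimal nonmyopic value of information in graphical models," *Proc. UAI*, 2005.

[5] M. Shamaiah, S. Banerjee and H. Vikalo, "Greedy sensor selection: Leveraging submodularity," *Proc. IEEE CDC*, 2010.

[6] L. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

[7] J. Chen, H. Ji and A. K. Saibaba, "Optimal sensor placement in Gaussian processes via column subset selection," arXiv:2601.20781, 2026.

[8] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm," *Discrete Appl. Math.*, vol. 7, 1984.

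[9] D. Sharma, A. Kapoor and A. Deshpande, "On greedy maximization of entropy," *Proc. ICML*, 2015.

[10] E. Liu, E. K. P. Chong and L. L. Scharf, "Greedy adaptive compression in signal-plus-noise models," arXiv:1202.3913, 2012.

[11] H. P. Wynn, "The sequential generation of D-optimum experimental designs," *Ann. Math. Statist.*, vol. 41, 1970.

[12] S. Joshi and S. Boyd, "Sensor selection via convex optimization," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[13] M. Feldman, "Guess free maximization of submodular and linear sums," *Algorithmica*, vol. 83, 2021.

[14] R. DeVore, G. Petrova and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," *Constr. Approx.*, vol. 37, 2013.

[15] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, 2014.

[16] M. Di Summa, F. Eisenbrand, Y. Faenza and C. Moldenhauer, "On largest volume simplices and sub-determinants," *Proc. SODA*, 2015.

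[17] R. Bhatia, *Matrix Analysis*, Springer, 1997.

## Appendix A. Backgrounds

**Lemma 2 (Interlacing [17, Ch. III]).** *If $M$ is symmetric and $M'=M-qq^\intercal$, their ordered eigenvalues satisfy $\mu_1\ge\mu_1'\ge\mu_2\ge\mu_2'\ge\cdots$.*

**Lemma 3 (Horn's inequality [17, Ch. III]).** *The decreasingly ordered singular values of square matrices satisfy $\prod_{i\le j}s_i(XY)\le\prod_{i\le j}s_i(X)s_i(Y)$ for every $j$.*

## Appendix B. Proofs

Throughout we rescale so that $\sigma=1$.

### A. Information versus power

*Proof of Lemma 1.* For a unit vector $q$,
$$\Sigma_k=\Sigma_{k-1}^{1/2}\Big(I-\frac{\ell_k}{1+\ell_k}qq^\intercal\Big)\Sigma_{k-1}^{1/2}.$$
Take a thin singular value decomposition $\Sigma_{k-1}^{1/2}A=UDV^\intercal$ with $D$ invertible. Then $M_{k-1}=VD^2V^\intercal$ and
$$M_k=VD\Big(I-\frac{\ell_k}{1+\ell_k}U^\intercal qq^\intercal U\Big)DV^\intercal.$$
The middle factor has determinant at least $1/(1+\ell_k)$. So the two matrices have the same rank, and their nonzero eigenvalues satisfy $\sum_i\ln(\mu_i/\mu_i')\le u_k$.

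By Lemma 2 the intervals $(\mu_i',\mu_i)$ are disjoint. If $E$ is their union, then
$$\operatorname{tr}\varphi(M_{k-1})-\operatorname{tr}\varphi(M_k)=\int_Eb\varphi'(b)\,d(\ln b).$$
On the closed convex hull of $E$, the integrand increases up to a maximum point and decreases after it. In the variable $\ln b$, slide the pieces of $E$ toward this point until they meet. The integral does not decrease, and the result is an interval $(r,b)$ with $\ln(b/r)\le u_k$. This proves the first claim. The second follows from $b/(1+b)-\omega b\le(1-\sqrt\omega)^2$. ∎

Given a function $\Lambda(b)\ge\ln(1+b)$ and weights $0=\omega_0\le\dots\le\omega_K$, put $\varphi_k(b)=\Lambda(b)-\omega_kb$ and $\Psi_k=\operatorname{tr}\varphi_k(M_k)$. Then $\Psi_0$ is at least twice the information of $A$, and
$$\Psi_{k-1}-\Psi_k=(\omega_k-\omega_{k-1})\operatorname{tr}M_{k-1}+h_k,\tag{6}$$
where $h_k=\operatorname{tr}\varphi_k(M_{k-1})-\operatorname{tr}\varphi_k(M_k)$.

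*Proof of Theorem 1.* Take $\Lambda(b)=\ln(1+b)$, and define $\omega_k$ by
$$\int_0^{\omega_k}\frac{dz}{1/c-(1-\sqrt z)^2}=g(c)\,\frac{\beta_1+\dots+\beta_k}P.$$
The substitution $s=\sqrt c(1-\sqrt z)$ shows that the integral over $[0,1]$ equals $g(c)$. Hence $\omega_K=1$ and $\Psi_K\le0$. The integrand is decreasing, so
$$\omega_k-\omega_{k-1}\le\big[1/c-(1-\sqrt{\omega_k})^2\big]\,\kappa\beta_k/P'.$$
By (2) and (3), $\operatorname{tr}M_{k-1}\le P'u_k/(\kappa\beta_k)$. By Lemma 1, $h_k\le(1-\sqrt{\omega_k})^2u_k$. Thus (6) is at most $u_k/c$, and summing gives $\Psi_0\le2\mathbb I_K/c$. ∎

### B. Additional power

For $0\le p<1$ let $\chi(p)=p+(1-p)\ln(1-p)$. Note that $0\le\chi(p)\le p^2$.

**Lemma 4 (Weights).** *Let $\rho>1+e^{-3/2}/2$. There are $T<\rho$, $\epsilon_0>0$, and nonnegative functions $\alpha,m,\theta$ on $[0,\infty)$, vanishing on $[T,\infty)$, with these properties.*

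- *(i) $\alpha$ is Lipschitz. $\theta$ is $C^1$, nonincreasing, and equal to 1 near 0. $m>0$ on $(0,T)$, and $\nu(t)=m(t)/t$ is $C^1$ on $[0,\infty)$ with $\nu(0)=0$.*
- *(ii) $\alpha+m'-\theta'\le1-\epsilon_0t$ on $[0,\rho]$.*
- *(iii) $C(p):=\displaystyle\int_0^T\frac{[(p\theta-\alpha)^+]^2}{4m}\,dt\le\chi(p)$ for $0\le p<1$.*

*Proof.* Choose $\tau\in(e^{-3/2}/2,1/2)$ with $1+\tau<\rho$. Start from the following functions, extended by zero.

| | $[0,2\tau]$ | $[2\tau,\tau+\frac12]$ | $[\tau+\frac12,\tau+1]$ |
|---|---|---|---|
| $\alpha$ | $1-t/(2\tau)$ | $0$ | $0$ |
| $m$ | $t^2/(4\tau)$ | $t-\tau$ | $1+\tau-t$ |
| $\theta$ | $1$ | $1$ | $2(1+\tau-t)$ |

On each interval, $\alpha+m'-\theta'=1$. The first interval contributes
$$\frac12\int_{1-p}^1\Big(1-\frac{1-p}s\Big)^2ds=\chi(p)-\frac{p^2}2$$
to $C(p)$. The other two contribute $\frac{p^2}4\ln\frac1{2\tau}$ and $\frac{p^2}8$. So $C(p)=\chi(p)-\epsilon p^2$, where $\epsilon=\frac38-\frac14\ln\frac1{2\tau}>0$.

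Near the corners $\tau+\frac12$ and $\tau+1$, replace $m$ and $\theta$ by their averages over $[t-\delta,t+\delta]$. This gives (i) and preserves $m'-\theta'\le1-\alpha$. Since $\theta^2/m\le1/\tau$ there, $C(p)$ changes by $O(\delta)p^2$. Hence $C(p)\le(1-\epsilon/2)\chi(p)$ for small $\delta$.

Finally, replace $t$ by $t/\lambda$ in all three functions, with $\lambda>1$. This multiplies $C(p)$ by $\lambda$ and gives
$$\alpha+m'-\theta'\le1-(1-1/\lambda)(1-\alpha),$$
which implies (ii). For small $\delta$ and $\lambda$ close to 1, (iii) holds and $T=\lambda(1+\tau+\delta)<\rho$. ∎

*Proof of Theorem 2.* The lower bound was shown in Section IV-A. For the upper bound, fix $\rho>1+e^{-3/2}/2$ and the weights of Lemma 4. Rescale $\Sigma$ and the powers so that $P'=1$, and suppose $P\ge\rho$.

*Step 1: power as time.* Let $\phi_j=\Sigma^{1/2}e_j$, and let $j(t)$ be the entry being measured when the power spent is $t$. Define
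$$Q(t)=I+\int_0^t\phi_{j(r)}\phi_{j(r)}^\intercal\,dr,\qquad F(t)=\ln\det Q(t),\qquad v(t)=\max_j\phi_j^\intercal Q(t)^{-1}\phi_j.$$
Then $F(P)=2\mathbb I_K$. During step $k$ we have $F'\ge v_k/(1+\ell_k)$ and $v\le v_k$. Hence, almost everywhere,
$$v\le(1+1/\gamma)F'.\tag{7}$$

Let $B=\Sigma^{1/2}AA^\intercal\Sigma^{1/2}$ for an optimal design $A$. Let $\mu_1(t)\ge\mu_2(t)\ge\cdots$ be the nonzero eigenvalues of $Q(t)^{-1}B$. Put $p_i=\mu_i(0)/(1+\mu_i(0))$ and
$$U(t)=\sum_ip_i\Big(1+\ln\frac{\mu_i(t)}{p_i}\Big).$$
Direct substitution and the inequality $1+\ln z\le z$ give
$$U(0)=2\mathbb I^*(1)+\sum_i\chi(p_i),\qquad U(t)\le\operatorname{tr}Q(t)^{-1}B\le v(t).\tag{8}$$

*Step 2: one window.* For $s<t$, let $e^{d_1}\ge e^{d_2}\ge\dots\ge1$ be the eigenvalues of $Q(s)^{-1}Q(t)$. Apply Lemma 3 to $Q(s)^{-1/2}Q(t)^{1/2}$ and $Q(t)^{-1/2}B^{1/2}$. This yields
$$\sum_{i\le j}\ln\frac{\mu_i(s)}{\mu_i(t)}\le\sum_{i\le j}d_i.$$
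Since the $p_i$ are nonincreasing, summation by parts gives $U(s)-U(t)\le\sum_ip_id_i$. Moreover,
$$\sum_id_i=F(t)-F(s),\qquad\sum_i\big(d_i+\tfrac12d_i^2\big)\le\sum_i(e^{d_i}-1)\le(t-s)v(s).$$
For $\zeta>0$ we have $\theta pd\le\alpha d+\frac\zeta2d^2+[(p\theta-\alpha)^+]^2/(2\zeta)$. Combining these facts,
$$\theta\,[U(s)-U(t)]\le(\alpha-\zeta)[F(t)-F(s)]+\zeta(t-s)v(s)+\sum_i\frac{[(p_i\theta-\alpha)^+]^2}{2\zeta}.\tag{9}$$

*Step 3: averaging the windows.* Let $\eta=\gamma^{-1/2}$, with $\gamma$ so large that $e^\eta T\le\rho$. In (9) take $t=e^\eta s$, $\theta=\theta(s)$, $\alpha=\alpha(s)$ and $\zeta=2\nu(s)/\eta$. Integrate against $ds/(\eta s)$ over $(0,T)$. The integrals converge at 0 because $U$ and $F$ are Lipschitz. The left side becomes
$$U(0)-\int_0^\rho\frac{\theta(re^{-\eta})-\theta(r)}{\eta r}\,U(r)\,dr,$$
and the last term becomes $\sum_iC(p_i)$. By (7), (8), (iii) and Fubini's theorem,
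$$2\mathbb I^*(1)\le\int_0^\rho R(r)F'(r)\,dr,$$
where
$$\begin{aligned}R(r)={}&\frac1\eta\int_0^\eta\alpha(re^{-z})\,dz+(1+\eta^2)\frac{\theta(re^{-\eta})-\theta(r)}{\eta r}\\&+\frac2{\eta^2}\big[(1+\eta^2)(e^\eta-1)-\eta\big]\nu(r)+\frac2{\eta^2}\int_0^\eta[\nu(r)-\nu(re^{-z})]\,dz.\end{aligned}$$

As $\eta\to0$, the four terms tend to $\alpha(r)$, $-\theta'(r)$, $\nu(r)$ and $r\nu'(r)$. Each error is $r\cdot o(1)$, uniformly on $(0,\rho]$. Indeed, $\alpha$ is Lipschitz, $\theta$ is constant near 0, $\nu(r)=O(r)$, and $\theta'$ and $\nu'$ are uniformly continuous.

Since $\nu+r\nu'=m'$, property (ii) gives $R\le1$ for all large $\gamma$. The function $R$ does not depend on the instance. Hence $2\mathbb I^*(1)\le F(P)=2\mathbb I_K$ once $\gamma$ exceeds a threshold that depends only on $\rho$. ∎

### C. Constant power

*Proof of Theorem 3.* The instance was given in Section IV-B. We first prove the guarantee when repetition is allowed.

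The $\ell_k$ are positive and nonincreasing, and (3) reads $\operatorname{tr}M_{k-1}\le K\ell_k$. Write $\ell_*=\ell_K$, $u_*=u_K$ and $\psi(z)=z-1-\ln z$. Suppose that
$$\ln(1+b)\le\Lambda(b)\le Wb+\psi(W),$$
and that $\omega_k=\omega(\ell_k)$ for a nonincreasing function $\omega:[\ell_*,\infty)\to[0,W]$. Since $M_K$ is $K\times K$, summing (6) gives
$$2\mathbb I_K^*\le K\Big[\psi(W)+(W-\omega_K)\ell_*+\sum_k(\omega_k-\omega_{k-1})\ell_k\Big]+\sum_kh_k.\tag{10}$$
By summation by parts, the bracket is at most
$$D=\psi(W)+W\ell_*+\int_{\ell_*}^\infty\omega(\ell)\,d\ell.$$
It suffices to arrange $D+h_k\le1.47u_k$ for every $k$.

*Case 1: $\ell_*\le1.4$.* Take $\Lambda(b)=\ln(1+b)$, $W=1/(1+\ell_*)$ and $\omega=(1-q)^2$, where
$$q(\ell)^2=\min\Big\{1,\ 1.47-\frac{1.31u_*}{\ln(1+\ell)}\Big\}.$$
Then $q\ge0.4$, so $\omega\le0.36\le W$. Lemma 1 gives $h_k\le1.47u_k-1.31u_*$. By Fubini's theorem, $D=u_*+J$ with
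$$J=\int_{0.4}^12(1-t)\big[Y(t)-e^{u_*}\big]dt,\qquad Y(t)=\exp\frac{1.31u_*}{1.47-t^2}.$$

We need $J\le0.31u_*$. Expanding the exponentials shows that $J/u_*$ increases with $u_*$, so we may take $u_*=\ln2.4$. The function $Y$ is convex, and $Y(0.4)=2.4$. We bound it by its linear interpolant, which integrates against $2(1-t)$ with the weights below.

| $t$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $Y(t)-2.4\le$ | 0.17 | 0.42 | 0.83 | 1.59 | 3.29 | 9.08 |
| weight | 0.10 | 0.08 | 0.06 | 0.04 | 0.02 | 1/300 |

Hence $J<0.261<0.31\ln2.4$.

*Case 2: $\ell_*>1.4$.* Put $a=0.47$, $W=a/\ell_*$ and
$$\Lambda(b)=\min_{0<z\le W}\{zb+\psi(z)\}.$$
The minimum over all $z>0$ is $\ln(1+b)$, so $\Lambda$ has the required bounds. Also $b\Lambda'(b)=\min\{Wb,\ b/(1+b)\}$ is concave. Define
$$\vartheta(\ell)=(1+\ell_*)\Big(\frac{\ell_*}\ell\Big)^a,\qquad\omega(\ell)=\frac1\ell\max_{0\le z\le W}z\Big[\vartheta(\ell)\frac{1+W}{1+z}-1\Big].$$
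The maximum equals $W(\vartheta-1)$ for $\vartheta\ge1+W$, and 0 for $\vartheta\le1/(1+W)$. In between it equals $z^2$, where $(1+z)^2=\vartheta(1+W)$. In particular, $\omega$ is nonincreasing and $\omega(\ell_*)=W$.

We claim that $h_k\le(1+a)(u_k-u_*)$. Write $\ell=\ell_k$, $\xi=(1+\ell_*)/(1+\ell)$ and $\epsilon=\xi^{1+a}$. Given $r>0$, let $z$ attain the minimum defining $\Lambda(r)$, and set
$$z'=\frac{z\epsilon}{1+z(1-\epsilon)}\le z.$$
Then
$$\psi(z')-\psi(z)=\int_{z'}^z\frac{1-s}s\,ds\le\int_{z'}^z\frac{ds}{s(1+s)}=\ln\frac1\epsilon.$$
Therefore
$$\varphi_k(b)-\varphi_k(r)\le\ln\frac1\epsilon+\big[z'b-zr-\omega_k(b-r)\big].\tag{11}$$
The bracket is affine in $b$ and nonpositive at $b=r$. For the other endpoint, Bernoulli's inequality gives
$$\Big(\frac{\xi\ell}{\ell_*}\Big)^a=\Big(1+\frac{1-\xi}{\ell_*}\Big)^a\le1+W(1-\epsilon).$$
It follows that
$$(1+\ell)z'\le z\vartheta\,\frac{1+W(1-\epsilon)}{1+z(1-\epsilon)}\le z\vartheta\,\frac{1+W}{1+z}\le z+\omega_k\ell.$$
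So the bracket in (11) is also nonpositive at $b=(1+\ell)r$. Lemma 1 now proves the claim.

It remains to show $D\le(1+a)u_*$. Changing variables to $\vartheta$,
$$a\int_{\ell_*}^\infty\omega\,d\ell=W(\ell_*-u_*)+\int_0^W\frac{2z^2-Wz}{1+z}\,dz.$$
The last numerator changes sign once, from negative to positive, at $W/2$. The last integral is therefore at most $(1+W/2)^{-1}W^3/6\le W^3/6$. Substituting $W=a/\ell_*$, it suffices to show $N(\ell_*)\ge a-\ln a$, where
$$N(\ell)=(1+a)\ln(1+\ell)-\ln\ell+\frac{\ln(1+\ell)-a}\ell-\frac{a^2}{6\ell^3}.$$

We have $N(1.4)>1.2266$ and $a-\ln a<1.2251$. Furthermore,
$$\ell^2N'(\ell)=a\Big(\ell+\frac1{1+\ell}\Big)-\ln(1+\ell)+\frac{a^2}{2\ell^2}$$
is convex. At $\ell=1.8$ its value exceeds 0.018 and its slope lies in $(0,0.016)$. Its tangent there is thus positive on $[1.4,\infty)$, so $N$ increases on that interval. This completes Case 2.

*Without repetition.* The $\ell_k$ are again nonincreasing. If $\ell_*=0$, every entry of positive prior variance has been measured, and the run is optimal. A measured entry always has $\beta(\Sigma_k)_{jj}<1$. So if $\ell_*>1.4$, the run is also a run of the unrestricted algorithm, and Case 2 applies.

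Otherwise use the weights of Case 1, and delete an entry from the competing set when the algorithm measures it. If $m_k$ entries remain after step $k$, then $\operatorname{tr}M_{k-1}\le m_{k-1}\ell_k$. Steps without a deletion are bounded as before.

At a deletion step, $I+M_k$ is the Schur complement of the diagonal entry $1+\ell_k$ in $I+M_{k-1}$. The log-determinant falls by $u_k$ and $\operatorname{tr}M$ falls by at least $\ell_k$, so $h_k\le u_k-\omega_k\ell_k$. The deletion also lowers the factor $K$ by one in the later and terminal terms of (10). This saves at least
$$\psi(W)+(W-\omega_k)\ell_*=u_*-\omega_k\ell_*.$$
The net contribution of the step is at most $u_k-u_*\le1.47u_k-1.31u_*$, which is the bound used in Case 1. ∎
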